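# Minimax Error Floors for Policy Mirror Descent with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent with function approximation converges linearly up to an error floor, in which the regression error is multiplied by a distribution mismatch coefficient $\nu$. It has been unclear whether this factor comes from the analysis, the algorithm, or the problem. We show that, under the assumptions of Alfano, Yuan and Rebeschini (2023), it comes from the problem. In the worst case over finite MDPs, no algorithm driven by approximate Q-functions improves their floor by more than a universal constant. We then show that their second-moment concentrability assumption is a boundary case. If the density ratios have a bounded moment of order $p\ge2$, then for small errors and long horizons the best factor attainable in $T$ iterations, after a burn-in, is $1+\nu(\nu T)^{-(p-2)/(2p-2)}$ up to logarithms. The lower bound needs only two actions. The upper bound is attained by their algorithm with the entropy mirror map and a capped step-size. In particular, bounded density ratios give linear convergence to a floor that does not depend on $\nu$.

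## 1 Introduction

Policy mirror descent (PMD) with geometrically increasing step-sizes converges linearly. This was proved for tabular policies [18], then for log-linear policies [19], and then for arbitrary parameterizations and mirror maps by Alfano, Yuan and Rebeschini [2], whose method is called Approximate Mirror Policy Optimization (AMPO). With $H=1/(1-\gamma)$, their bound after $T$ iterations has the form

$$H(1-1/\nu)^T+\nu\tau,\qquad \tau=H\sqrt{C\varepsilon}.$$

Here $\varepsilon$ is the mean squared regression error, $C$ is a concentrability coefficient, and $\nu$ bounds the ratio between the state distributions of an optimal policy and of the iterates.

The coefficient $\nu$ can be as large as the state space, and it appears twice. In the rate it costs iterations, while in the floor it limits the accuracy itself. Sublinear analyses [1] have floors of order $\tau$, so it is natural to ask whether a fast method can have one too. Known lower bounds concern specific updates [4, 5, 9] or the number of samples [3, 4], and leave this open.

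In this work, we study the best guarantee that any algorithm can derive from the assumptions of [2]. The algorithm may keep all past Q-function estimates, randomize, and evaluate arbitrary stationary policies. We prove that the floor $\nu\tau$ is optimal up to a universal constant, and that the entire bound is optimal when $\nu\le H/2$ (Theorem 4.2).

We then identify the responsible assumption. The coefficient $C$ of [2] is a second moment of a density ratio. For a moment of order $p\in[2,\infty]$, we obtain an upper bound for AMPO (Theorem 4.4) and a lower bound for all algorithms (Theorem 4.5). In the regime of Corollary 4.6 they match up to logarithms:

| Moment | Optimal gap after $T$ iterations | Iterations after burn-in to reach $O(\tau)$ |
|---|---|---|
| $p=2$, as in [2] | $\nu\tau$ | at least $H/(\nu\tau)$ |
| $2<p<\infty$ | $\tau+\nu\tau\,(\nu T)^{-\frac{p-2}{2p-2}}$ | $\nu^{p/(p-2)}$ |
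| $p=\infty$ | $\tau+\tau\sqrt{\nu/T}$ | none |

The lower bounds rest on Lemma 4.1, which reduces arbitrary algorithms to policies that treat aggregated states alike, and on MDPs where repairing one fault creates the next. Appendix A discusses earlier work and the ideas we borrow.

## 2 Preliminaries

We consider finite discounted MDPs $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with rewards in $[0,1]$ and $A=|\mathcal A|\ge2$ actions. For a stationary policy $\pi$, we write $V^\pi$ and $Q^\pi$ for its value functions and

$$d^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s\mid\pi,\ s_0\sim\mu)$$

for its state distribution. The notation $d\cdot\pi$ stands for the distribution $d(s)\pi(a\mid s)$. Superscripts $\star$ and $t$ refer to an optimal policy $\pi^\star$ and to the iterate $\pi^t$, and $\Delta_t=V^\star(\mu)-V^t(\mu)$. The performance difference lemma [10] states that

$$V^{\pi'}(\mu)-V^\pi(\mu)=H\,\mathbb E_{s\sim d^{\pi'}}\langle Q^\pi_s,\pi'_s-\pi_s\rangle. \tag{1}$$

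The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Approximate Mirror Policy Optimization

Given a mirror map $h$ with Bregman divergence $\mathcal D_h$, AMPO fits a function $f^{t+1}$ to $Q^t+\eta_t^{-1}\nabla h(\pi^t)$. In terms of the *critic* $\widehat Q^t=f^{t+1}-\eta_t^{-1}\nabla h(\pi^t)$, its update is

$$\pi^{t+1}_s=\operatorname*{argmax}_{x\in\Delta(\mathcal A)}\ \eta_t\langle\widehat Q^t_s,x\rangle-\mathcal D_h(x,\pi^t_s).$$

For the negative entropy, this is $\pi^{t+1}_s\propto\pi^t_s\exp(\eta_t\widehat Q^t_s)$.

Let $\delta^t=\widehat Q^t-Q^t$ and

$$\mathcal V^t=\{d^\star\cdot\pi^\star,\ \ d^\star\cdot\pi^t,\ \ d^{t+1}\cdot\pi^t,\ \ d^{t+1}\cdot\pi^{t+1}\}.$$

We call a run of $T$ iterations *admissible* if there are state-action distributions $v^0,\dots,v^{T-1}$ for which the following hold.

- **(A1)** (*Approximation error.*) $\|\delta^t\|^2_{L_2(v^t)}\le\varepsilon$ for all $t<T$.
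- **(A2)** (*Concentrability of order $p$.*) For all $t<T$ and $d\in\mathcal V^t$, we have $d\ll v^t$ and $\big(\mathbb E_{v^t}[(d/v^t)^p]\big)^{1/(p-1)}\le C$. For $p=\infty$ this means $d\le Cv^t$.
- **(A3)** (*Distribution mismatch.*) $d^\star\le\nu d^t$ for all $t\le T$.

For $p=2$ these are the assumptions of [2], except that (A1) is required there only in expectation. Requiring it on the run makes our lower bounds stronger. Theorem 4.3 of [2] states that, if $p=2$ and $\eta_{t+1}\ge\eta_t\nu/(\nu-1)$, then AMPO satisfies

$$\Delta_T\le H\Big(1-\frac1\nu\Big)^T\Big(1+\frac{\mathbb E_{d^\star}\mathcal D_h(\pi^\star_s,\pi^0_s)}{\eta_0(\nu-1)}\Big)+2(1+\nu)\tau. \tag{2}$$

Throughout, $T\ge1$, $\gamma\ge1/2$, $\nu\ge3$, $C\ge8$ and $\varepsilon>0$. We set

$$\rho=\sqrt{C\varepsilon},\qquad\tau=H\rho,\qquad q=2-\frac2p\in[1,2],\qquad\kappa=1-\frac1q=\frac{p-2}{2p-2}.$$

The first two assumptions amount to an $L_q$ bound, as we prove in Appendix B.

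**Lemma 2.1.** *Assumptions (A1) and (A2) imply $\|\delta^t\|_{L_q(d)}\le\rho$ for all $d\in\mathcal V^t$. Conversely, if $\|\delta^t\|_{L_q(d)}\le\rho/3$ for all $d\in\mathcal V^t$ and $\delta^t$ vanishes at some state-action pair, then some $v^t$ satisfies (A1) and (A2).*

### 2.2 The minimax gap

An *algorithm* knows $\mathcal S$, $\mathcal A$ and the parameters $T,\gamma,p,C,\varepsilon,\nu$. For $t=0,\dots,T$ it chooses a stationary policy $\pi^t$ as a function of a random seed and of $\widehat Q^0,\dots,\widehat Q^{t-1}$. For $t<T$, an *oracle* answers with the whole function $\widehat Q^t$. This covers AMPO with any mirror map and with any step-sizes computed from the critics.

**Definition 2.2.** A number $G$ is *unavoidable* if, for every $\zeta>0$, there is a finite state space with the following property. For every algorithm there are an MDP and an oracle such that, with probability at least $1-\zeta$ over the seed, the run is admissible and $\min_{t\le T}\Delta_t\ge G$. The *minimax gap* $\mathcal E_T(A)$ is the supremum of the unavoidable numbers for MDPs with $A$ actions.

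For a deterministic algorithm the event holds surely. Since it concerns the best iterate, a lower bound on $\mathcal E_T(A)$ also applies to the last iterate and to a randomly selected one.

## 3 Blind oracles

Our hard instances are described by a *latent* MDP, whose states and actions the critics distinguish only in part.

**Definition 3.1.** Partition the states of a latent MDP into *classes*. For each class $c$, let $\mathcal P_0(c),\dots,\mathcal P_T(c)$ be partitions of $\mathcal A$, each refining the previous one. A function of a state and an action is *$t$-blind* if it depends only on the class $c$ of the state and on the cell of $\mathcal P_t(c)$ that contains the action. A *blind oracle* assigns, for each $t<T$, a $(t+1)$-blind critic with values in $[0,H]$ to every $t$-blind policy.

A $t$-blind policy thus acts identically on each class and uniformly within each cell. It is also $T$-blind. Unless stated otherwise, a latent state forms a class by itself and all its partitions equal $\{\mathcal A\}$.

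**Example 3.2** (Chain). The states are $0,1,\dots,T+1$ and $\bot$. States $0$ and $\bot$ are absorbing, and the reward is $1$ at state $0$ and zero elsewhere. At state $k\ge1$, one *right* action leads to $k-1$ and all others lead to $\bot$. The partition $\mathcal P_t(k)$ separates the right action from the rest if $k\le t$, and is trivial otherwise.

For a $t$-blind policy $x$, the oracle answers $0$ at states $k\ge t+2$ and $Q^x$ elsewhere. Since $x$ is uniform at state $t+1$, the error is at most $H/A$.

**Remark 3.3.** The chain releases one piece of information per iteration, like the zero-chains used in optimization [6, 14]. However, the value of the $t$-th piece is discounted by $\gamma^t$. A floor requires a chain whose signal does not decay. We obtain one from classes with several states, through which the action learned at one state changes the dynamics at another.

## 4 Theoretical analysis

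All our lower bounds use the following reduction, proved in Appendix B.

**Lemma 4.1.** *Consider a latent MDP with $A$ actions, an optimal policy $x^\star$ and a blind oracle. Suppose that:*

*(a) for every $t<T$ and every $t$-blind policy $x$ with answer $\widehat Q$, we have $\|\widehat Q-Q^x\|_{L_q(d^{x'}\cdot x'')}\le\rho/4$ whenever $x'$ and $x''$ are both $T$-blind, and whenever $x'=x^\star$;*

*(b) for some $\nu'<\nu$, every $T$-blind policy $x$ satisfies $d^{x^\star}\le\nu'd^x$;*

*(c) every $T$-blind policy $x$ satisfies $V^\star(\mu)-V^x(\mu)\ge G>0$.*

*Then $\mathcal E_T(A)\ge G/2$.*

The conclusion holds for algorithms with unrestricted tabular policies. The proof splits each class into many randomly labelled states, so that the algorithm cannot tell which latent state it is acting on.

### 4.1 Optimality under second-moment concentrability

**Theorem 4.2.** *Let $p=2$. For every $T$,*

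$$\sup_A\mathcal E_T(A)\gtrsim\min\{H,\nu\tau\}.$$

*If moreover $\nu\le H/2$, then*

$$\sup_A\mathcal E_T(A)\asymp H\Big(1-\frac1\nu\Big)^T+\min\{H,\nu\tau\}.$$

To our knowledge, this is the first lower bound showing that the mismatch coefficient must multiply the approximation error for every algorithm. The floor in (2) has the right dependence on $\nu$, $C$, $\varepsilon$ and $\gamma$ simultaneously. No mirror map, step-size rule, regularizer or averaging scheme improves it in the worst case. The action set in this theorem grows exponentially with $T$. Theorem 4.5 reduces it to two actions.

**Intuition.** Suppose the optimal policy always enters a region that the iterates enter with probability $1/\nu$. For $p=2$ only the $L_1$ error is controlled. The critic may therefore be wrong by $\nu\rho$ at those states of the region that the optimal policy avoids. Losing $\nu\rho$ per step there gives a gap of $\nu\tau$. An algorithm could escape by solving the region, or by entering it more often and so obliging the critic to be accurate. The construction has to prevent both.

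**Proof idea.** The full proof is in Appendix C.

*Step 1.* Actions have ranks, and high ranks are rare. Inside the region the policy plays "name the larger number" against itself. It picks a rank at one state, picks again at a second state of the same class, and pays if the second rank is larger, with half the cost for a tie.

*Step 2.* By symmetry, every policy that has not found the top rank pays the same amount. Each critic reveals just one more rank, so $T$ critics do not suffice.

*Step 3.* We give the rest of the MDP this same value. Entering the region then shows no advantage, and the action that enters it stays hidden.

### 4.2 Sharp rates under higher moments

For $p>2$ the floor can be improved. We start from a form of quasi-monotonic improvement in which the error shrinks with the step-size.

**Proposition 4.3.** *Let $I_t(s)=\langle\widehat Q^t_s,\pi^{t+1}_s-\pi^t_s\rangle$. On an admissible run of AMPO with the negative entropy and a full-support initial policy, $I_t\ge0$ and*

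$$\Delta_t-\Delta_{t+1}\ge\frac H2\,\mathbb E_{d^{t+1}}[I_t]-2H\eta_t^{\,q-1}\rho^q.$$

This suggests increasing the step-size geometrically and then capping it. Let $\alpha=1-1/(2\nu)$ and, for $0\le N<T$,

$$\eta_t=\bar\eta\,\alpha^{\max\{N-t,\,0\}}. \tag{3}$$

**Theorem 4.4.** *Consider an admissible run of AMPO with the negative entropy, uniform $\pi^0$ and step-sizes (3).*

*(i) If $N=T-1$ and $\bar\eta=\rho^{-1}(\nu^{-2}\log A)^{1/q}$, then*

$$\Delta_T\le H\Big(1-\frac1{2\nu}\Big)^T+2\tau+5\tau\,\nu^{1/(p-1)}(\log A)^\kappa.$$

*(ii) If $N=\lfloor T/2\rfloor$ and $\bar\eta=\rho^{-1}\big(\frac{\log A}{\nu T}\big)^{1/q}$, then*

$$\frac{2\nu\Delta_T+\sum_{N<t<T}\Delta_t}{2\nu+T-N-1}\le He^{-T/(4\nu)}+2\tau+6\nu\tau\Big(\frac{\log A}{\nu T}\Big)^\kappa.$$

Both results are proved in Appendix D. Part (i) keeps the linear rate of (2), up to a factor of two in $\nu$, and replaces $\nu$ in the floor by $\nu^{1/(p-1)}$. For $p=\infty$ the floor is $O(\tau\sqrt{\log A})$. The next theorem shows that the exponents are optimal.

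**Theorem 4.5.** *Let $p\in[2,\infty]$ and $\Lambda=\log(\nu HT)$. There is a universal constant $c_0$ such that, if $H\ge c_0\Lambda^2$, then*

$$\mathcal E_T(2)\gtrsim\min\{H,\tau\}+\frac1{\Lambda^4}\min\Big\{\frac HT,\ \frac{\nu\tau}{(\nu T)^\kappa}\Big\}.$$

**Corollary 4.6.** *If $H\ge c_0\Lambda^2$ and $4\nu\log(1/\rho)\le T\le\rho^{-q}/\nu$, then*

$$\tau+\frac1{\Lambda^4}\,\frac{\nu\tau}{(\nu T)^\kappa}\ \lesssim\ \mathcal E_T(2)\ \lesssim\ \tau+\frac{\nu\tau}{(\nu T)^\kappa}.$$

*Proof.* The lower limit on $T$ gives $He^{-T/(4\nu)}\le\tau$ in Theorem 4.4(ii). The upper limit gives $\tau\le H$ and $\nu\tau(\nu T)^{-\kappa}=H\rho(\nu T)^{1/q}/T\le H/T$ in Theorem 4.5. ∎

The range of $T$ runs from logarithmic to polynomial in $1/\varepsilon$. For $p=2$, the optimal gap stays at $\nu\tau$, up to logarithms, throughout this range. For every $p>2$ it decays polynomially. Some polynomial upper limit on $T$ is needed, since sublinear bounds that do not involve $\nu$ eventually apply [1].

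**Intuition.** Replace the ranks by about $T$ states, called gates, of which one is faulty at any time. A fault of size $D$ causes a critic error of size $D$ on a set of mass $1/(\nu T)$. Its $L_q$ norm is $D(\nu T)^{-1/q}$, so we may take $D\approx\rho(\nu T)^{1/q}$. The loss is then $HD/T\approx\nu\tau(\nu T)^{-\kappa}$.

**Proof idea.** The obvious design lets the repair of gate $i-1$ break gate $i$. It fails, because an algorithm could repair every other gate and create so many faults that the critic violates (A1). Instead, we let the MDP locate the fault by a binary search over the policy's own actions. Whatever the policy does, the search ends at exactly one leaf. This bounds the critic error and makes the value of the region almost constant. The full proof is in Appendix E.

## 5 Conclusion

Under its own assumptions, the error floor of AMPO cannot be improved. Any higher moment of the density ratios improves it, by an amount that we have determined up to logarithms.

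Our lower bounds describe what (A1)–(A3) imply. The distributions $v^t$ belong to the instance and depend on the run, as (A2) permits. The bounds do not apply to learners with further access to the MDP or with non-stationary policies. It remains to determine the transient when $\nu>H/2$, to treat a regression distribution that is fixed over time, and to attain Theorem 4.4 without knowing $\rho$, $\nu$ and $p$.

# Appendix

## A Related work

**Upper bounds.** The table lists floors of linearly convergent methods. In the first three rows, $\rho$ is a uniform bound on the critic error.

| Method | Error assumption | Floor |
|---|---|---|
| PMD [18] | $\ell_\infty$ | $\nu H\rho$ |
| PMD with adaptive step-sizes [9] | $\ell_\infty$ | $H^2\rho$ |
| Confident policy iteration [17] | $\ell_\infty$ | $H\rho$ |
| Log-linear PMD [19], AMPO [2] | $L_2$, with $p=2$ | $\nu H\rho$ |
| AMPO, Theorem 4.4(i) | $L_2$, with any $p\ge2$ | $\nu^{1/(p-1)}(\log A)^\kappa H\rho$ |

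Concentrability coefficients based on moments appear in [7]. Scherrer [15] compares the coefficients and iteration counts of several policy iteration schemes through upper bounds. Sherman, Koren and Mansour [16] obtain sublinear rates under a gradient dominance condition.

**Lower bounds.** The classical example of [5] shows that approximate policy iteration can lose $H^2\rho$, but other algorithms avoid this loss [17]. Johnson, Pike-Burke and Rebeschini [9] use a chain to show that exact PMD cannot beat the rate $\gamma^T$. Example 3.2 follows their idea. Other results concern exact natural policy gradient with a constant step-size [4], specific methods with worst-case oracles [11], local updates of an incompatible actor [13], or sample sizes [3, 4]. None of these gives a floor under (A1)–(A3) for all algorithms.

**Techniques.** Releasing one coordinate per query comes from oracle complexity [6, 14]. Hiding latent states behind random labels is standard in reinforcement learning lower bounds [8, 11], and the game of naming the larger number is folklore. Our upper bound follows the recursion of [2, 18], and absorbs errors into the Bregman term as in stochastic mirror descent [12]. The new elements are the hard instances of Appendices C.1 and E, which keep the assumptions valid against every algorithm, and the sharp dependence on $p$.

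## B Proofs of the two lemmas

### B.1 Proof of Lemma 2.1

We drop the index $t$. Hölder's inequality with exponents $p$ and $2/q$ gives

$$\mathbb E_d|\delta|^q\le\|d/v\|_{L_p(v)}\,(\mathbb E_v\delta^2)^{q/2}\le(C\varepsilon)^{q/2}.$$

For the converse, let $\bar d$ be the average of the four distributions in $\mathcal V$. Put $\rho'=\rho/\sqrt8\ge\rho/3$ and $w=\max\{1,|\delta|/\rho'\}^{q-2}\le1$. The measure $(8/C)\,w\bar d$ has mass at most one. We obtain $v$ by placing the remaining mass on a pair where $\delta=0$.

Since $w\delta^2\le\rho'^{\,2-q}|\delta|^q$, we have $\mathbb E_v\delta^2\le8\rho'^2/C=\varepsilon$. For $d\in\mathcal V$ we have $d/v\le C/(2w)$. If $p=\infty$, then $w=1$ and we are done. Otherwise $(2-q)(p-1)=q$, so

$$\mathbb E_v[(d/v)^p]=\mathbb E_d[(d/v)^{p-1}]\le(C/2)^{p-1}\,\mathbb E_d\big[1+|\delta/\rho'|^q\big]\le C^{p-1}.\qquad∎$$

### B.2 Proof of Lemma 4.1

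Add to the latent MDP an unreachable absorbing state with reward $0$, at which every critic is $0$. This supplies the zero of the error required by Lemma 2.1.

**The MDP.** Fix a large integer $M$. The observed states are the pairs $(c,z)$, where $c$ is a class and $z\in\{1,\dots,M\}$. For each pair, draw a *type* $\sigma_{c,z}$ uniformly from $c$ and a uniform permutation $\psi_{c,z}$ of $\mathcal A$, all independently.

Action $a$ at $(c,z)$ has the reward and latent transition of action $\psi_{c,z}(a)$ at $\sigma_{c,z}$. Whenever the latent state is $u$, including at the start, the observed state is drawn uniformly among those of type $u$. This is well defined if every type occurs.

An observed policy $\pi$ induces a latent policy $\bar\pi$, where $\bar\pi(a\mid u)$ is the average of $\pi(\psi_{c,z}^{-1}(a)\mid c,z)$ over the states of type $u$. Under $\pi$, the latent process follows $\bar\pi$. Hence

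$$Q^\pi((c,z),a)=Q^{\bar\pi}(\sigma_{c,z},\psi_{c,z}(a)),$$

and $d^\pi$ spreads $d^{\bar\pi}(u)$ evenly over the states of type $u$. Gaps, mismatch ratios and error norms can therefore be computed in the latent MDP. We take for $\pi^\star$ the policy that plays $x^\star$ according to the types.

**The oracle.** Given $\pi^t$, define a $t$-blind policy by

$$x^t(a\mid c)=\frac1{M|B|}\sum_{z=1}^M\pi^t\big(\psi_{c,z}^{-1}(B)\mid c,z\big),\qquad a\in B\in\mathcal P_t(c).$$

The answer at $((c,z),a)$ is the blind oracle's answer to $x^t$, evaluated at class $c$ and action $\psi_{c,z}(a)$.

Let $\mathcal G_t$ be generated by the seed and by all sets $\psi^{-1}_{c,z}(B)$ with $B\in\mathcal P_t(c)$. By induction, $\pi^t$ and $x^t$ are $\mathcal G_t$-measurable and $\widehat Q^t$ is $\mathcal G_{t+1}$-measurable. Given $\mathcal G_t$, the types and permutations are still independent and the types are uniform. Moreover, $\psi_{c,z}^{-1}(a)$ is uniform on $\psi_{c,z}^{-1}(B)$ for $a\in B$.

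**Concentration.** For $u\in c$, the probability $\bar\pi^t(a\mid u)$ is the ratio of

$$\frac{|c|}M\sum_z\mathbf 1\{\sigma_{c,z}=u\}\,\pi^t(\psi^{-1}_{c,z}(a)\mid c,z)\qquad\text{and}\qquad\frac{|c|}M\sum_z\mathbf 1\{\sigma_{c,z}=u\}.$$

Given $\mathcal G_t$, these have means $x^t(a\mid c)$ and $1$, and variances at most $|c|/M$. Fix $\xi,\zeta\in(0,1)$, and apply Chebyshev's inequality with a union bound over $t$, $u$ and $a$. For $M$ large enough, independently of the algorithm, with probability at least $1-\zeta$ every type occurs and

$$\|\bar\pi^t-x^t\|_\infty\le\xi\qquad\text{for all }t\le T. \tag{4}$$

By averaging, some fixed choice of types and permutations gives this event probability at least $1-\zeta$ over the seed.

**Conclusion.** The quantities in (a)–(c) are uniformly continuous in the latent policies and the critic, which range over compact sets. By (b), the distributions $d^x$ are bounded away from zero on the support of $d^{x^\star}$. For small enough $\xi$, the event (4) therefore implies (A3), the bound $\Delta_t\ge G/2$ for $t\le T$, and the bound $\|\delta^t\|_{L_q(d)}\le\rho/3$ for $t<T$ and $d\in\mathcal V^t$. Lemma 2.1 makes the run admissible. ∎

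## C Proof of Theorem 4.2

In Appendices C.1 and E, the reward is one minus a *cost* in $[0,1]$. We write $J^x=H-Q^x$ for the discounted cost, $J^x(u)=H-V^x(u)$, and $\widehat J=H-\widehat Q$. Multiplying all costs and $\widehat J$ by $D\in(0,1]$ multiplies errors and gaps by $D$ and leaves state distributions unchanged.

### C.1 The floor

Let $\theta=3/\nu$, and choose $\beta$ with $1/\beta$ an integer and $\beta(H+2)\le\theta$. The action set is the disjoint union of sets $\mathcal A_0,\dots,\mathcal A_{T+1}$ with $|\mathcal A_i|=\beta^{-(T+1-i)}$. Actions in $\mathcal A_i$ have *rank* $i$, and the single action of rank $T+1$ is the *top* action. Put

$$J_0=\frac{\gamma}{4(1-\gamma^2)}\in\Big[\frac H{12},\frac H8\Big].$$

The latent MDP starts at $e$ and has the following states.

- The *entrance* $e$ has cost $(1-\gamma)J_0$. The top action leads to $s$. Every other action leads to $s$ with probability $\theta$ and to $o$ otherwise.
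- The *outside* state $o$ is absorbing and has cost $(1-\gamma)J_0$.
- The *gate* $s$ has cost $0$. The top action leads to $w$. An action of rank $i\le T$ leads to $w$ or $u_i$ with probability $1/2$ each.
- The state $w$ has cost $0$ and leads to $s$.
- Each state $u_i$, for $0\le i\le T$, leads to $s$. An action of rank $j$ costs $\mathbf 1\{j>i\}+\frac12\mathbf 1\{j=i\}$ there.

The states $s,u_0,\dots,u_T$ form one class, with $\mathcal P_t=\{\mathcal A_0,\dots,\mathcal A_{t-1},\bigcup_{i\ge t}\mathcal A_i\}$. Every policy pays the same cost at the first step. The policy $x^\star$ that always plays the top action pays nothing afterwards, so it is optimal. It visits only $e$, $s$ and $w$.

**Gap.** Let $x$ be $t$-blind with $t\le T$, and let $x_i$ be its probability of rank $i$ on the large class. Uniformity on the last cell gives $\sum_{i>t}x_i\le\beta$. The expected cost at $u_i$ is $k_i=\sum_{j>i}x_j+x_i/2$. By symmetry, $\sum_{i\le T}x_ik_i=(1-x_{T+1}^2)/2$. Hence

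$$J^x(s)=(1-x_{T+1}^2)J_0\in[(1-\beta)J_0,\ J_0].$$

Since $J^x(o)=J_0$, the gap of $x$ is at least $\gamma(1-\beta)J_0\ge H/48$.

**Mismatch.** A blind policy is uniform at $e$, so it reaches $s$ with probability in $[\theta,\theta+\beta]$. From $s$ it moves to $w$ with probability at least $1/2$. Thus (b) holds with $\nu'=2/\theta<\nu$.

**Critic.** The oracle answers $\widehat J=J_0$ at $e$ and $o$, and $\widehat J=J^x$ at $w$. On the large class, for an action of rank $i$, it answers

$$\widehat J=\gamma^2J^x(s)+\tfrac\gamma2\,k_i\,\mathbf 1\{i\le t\}.$$

This function is $(t+1)$-blind. Its error is zero at $o$ and $w$, and at most $\beta J_0$ at $e$. At $s$ the error is at most $\beta$, because $k_i\le\beta$ for $i>t$. At $u_i$ the true value is $\gamma J^x(s)$ plus a cost in $[0,1]$, so the error is at most $2$.

The states $u_i$ have total mass at most $\theta+\beta$ under a blind policy and zero under $x^\star$. All the $L_1$ norms in (a) are therefore at most $\beta H+2(\theta+\beta)\le9/\nu$.

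After scaling by $D=\min\{1,\nu\rho/36\}$, Lemma 4.1 gives $\mathcal E_T(A)\ge DH/96\gtrsim\min\{H,\nu\tau\}$.

### C.2 The rate

Let $\nu\le H/2$. Take the chain of Example 3.2 with $A\ge\max\{2,4H/\rho\}$, so that (a) holds. Fix $\nu'\in[2,\nu)$ and let $\lambda=(1-1/\nu')/\gamma$. Then $1-\lambda\ge1/(2\nu')$. Put $a_k=\lambda^{k-1}/6$ and

$$\mu(k)=a_k/\nu'\quad(1\le k\le T),\qquad\mu(T+1)=a_{T+1}.$$

These masses sum to at most $1/2$, and we place the rest on state $0$.

Since $a_k=\mu(k)+\gamma a_{k+1}$ for $1\le k\le T$, every policy $x$ satisfies

$$d^\star(k)=(1-\gamma)a_k\le\nu'(1-\gamma)\mu(k)\le\nu'd^x(k),\qquad1\le k\le T+1.$$

Also $d^x(0)\ge1/2$, so (b) holds. A $T$-blind policy is uniform at state $T+1$, and its gap is therefore at least

$$a_{T+1}\,\gamma^{T+1}H\Big(1-\frac1A\Big)\ge\frac H{24}\Big(1-\frac1{\nu'}\Big)^T.$$

We apply Lemma 4.1 and let $\nu'\uparrow\nu$. Together with Appendix C.1, this proves the lower bound in the second claim. The upper bound follows from $\Delta_T\le H$ and from (2) with the negative entropy, uniform $\pi^0$ and $\eta_0=\log A$. ∎

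## D Proofs of the upper bounds

### D.1 Proof of Proposition 4.3

Fix a state and write $\pi=\pi^t_s$, $\pi'=\pi^{t+1}_s$, $\eta=\eta_t$ and $\delta=\delta^t_s$. Let $m_a=(\pi_a+\pi'_a)/2$ and $z_a=|\pi'_a-\pi_a|/m_a\in[0,2]$. The vectors $\eta\widehat Q^t_s$ and $\log(\pi'/\pi)$ differ by a constant. As the logarithmic mean is at most the arithmetic mean,

$$I_t(s)=\frac1\eta\sum_a(\pi'_a-\pi_a)\log\frac{\pi'_a}{\pi_a}\ge\frac1\eta\sum_am_az_a^2\ge0.$$

Since $q\in[1,2]$, for every action we have

$$|\delta_a|z_a-\frac{z_a^2}{2\eta}\le\min\Big\{2|\delta_a|,\ \frac{\eta\delta_a^2}2\Big\}\le2\eta^{q-1}|\delta_a|^q.$$

Multiplying by $m_a$ and summing yields

$$\langle Q^t_s,\pi'-\pi\rangle\ge I_t(s)-\sum_am_a|\delta_a|z_a\ge\frac{I_t(s)}2-2\eta^{q-1}\sum_am_a|\delta_a|^q.$$

We average over $d^{t+1}$, and apply (1) and Lemma 2.1 for $d^{t+1}\cdot\pi^t$ and $d^{t+1}\cdot\pi^{t+1}$. ∎

### D.2 Proof of Theorem 4.4

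Let $\mathcal D_t=\mathbb E_{d^\star}\mathrm{KL}(\pi^\star_s\|\pi^t_s)$, so that $\mathcal D_0\le\log A$. The update satisfies

$$\eta_t\langle\widehat Q^t_s,\pi^\star_s-\pi^{t+1}_s\rangle=\mathrm{KL}(\pi^\star_s\|\pi^t_s)-\mathrm{KL}(\pi^\star_s\|\pi^{t+1}_s)-\mathrm{KL}(\pi^{t+1}_s\|\pi^t_s).$$

By (1) and Lemma 2.1 for $d^\star\cdot\pi^\star$ and $d^\star\cdot\pi^t$, it follows that

$$\Delta_t\le H\,\mathbb E_{d^\star}[I_t]+\frac H{\eta_t}(\mathcal D_t-\mathcal D_{t+1})+2\tau.$$

Since $I_t\ge0$, Assumption (A3) and Proposition 4.3 give

$$H\,\mathbb E_{d^\star}[I_t]\le2\nu(\Delta_t-\Delta_{t+1})+4\nu\tau(\bar\eta\rho)^{q-1}.$$

With $F=2\tau+4\nu\tau(\bar\eta\rho)^{q-1}$, we obtain

$$2\nu\eta_t(\Delta_{t+1}-\alpha\Delta_t)\le H(\mathcal D_t-\mathcal D_{t+1})+\eta_tF.$$

Now sum over $t<T$. By (3), the coefficient of $\Delta_t$ on the left is $-2\nu\bar\eta\alpha^{N+1}$ for $t=0$, zero for $1\le t\le N$, $\bar\eta$ for $N<t<T$, and $2\nu\bar\eta$ for $t=T$. Let $W=2\nu+T-N-1$. Then $\sum_{t<T}\eta_t\le\bar\eta W$ and $W\ge2\nu$, so

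$$\frac{2\nu\Delta_T+\sum_{N<t<T}\Delta_t}{W}\le H\alpha^{N+1}+\frac{H\log A}{\bar\eta W}+2\tau+4\nu\tau(\bar\eta\rho)^{q-1}.$$

In case (i), $W=2\nu$. The two terms containing $\bar\eta$ sum to $\frac92\tau\nu^{1-2\kappa}(\log A)^\kappa$, and $1-2\kappa=1/(p-1)$.

In case (ii), $W\ge T/2$ and $\alpha^{N+1}\le e^{-T/(4\nu)}$. The same two terms sum to at most $6\nu\tau\big(\frac{\log A}{\nu T}\big)^\kappa$. ∎

If (A1) holds only in expectation, Jensen's inequality gives $\mathbb E\|\delta^t\|_{L_q(d)}^q\le\rho^q$. The same proof then bounds the expected gaps.

## E Proof of Theorem 4.5

The two latent actions are called *right* and *wrong*.

For the term $\min\{H,\tau\}$, take one absorbing state at which they cost $0$ and $D=\min\{1,\rho/4\}$. The only blind policy is uniform and has gap $HD/2$. The oracle reports the value of the right action for both actions, with error at most $D$. Lemma 4.1 applies with $\nu'=1$.

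For the second term, let $b\ge0$ be the integer with $2^{b+1}<\nu\le2^{b+2}$. Let $m$ be the least integer with $n:=2^m-1>T$, so that $n\le3T$. Set

$$\ell=b+m+\lceil\log_2H\rceil,\qquad\beta=2^{-\ell},\qquad L=m\ell+2,\qquad J_0=\frac{\gamma^{L-1}}{2n\ell(1-\gamma^L)}\le H.$$

Then $m,\ell\lesssim\Lambda$ and $b+L\lesssim\Lambda^2$. We choose $c_0$ so that $b+L\le H/2$.

### E.1 A random binary search

Arrange the nodes $1,\dots,n$ in a complete binary search tree with $m$ levels. Attach leaves $1,\dots,n+1$ in order, with leaf $i$ between nodes $i-1$ and $i$. Let $\Gamma_i$ be the set of the $m$ nodes on the path to leaf $i$. This path turns right at $j\in\Gamma_i$ exactly when $j<i$. It contains $i$ if $i\le n$, and $i-1$ if $i\ge2$.

For $y\in[0,1]^n$ and $i\le n$, define

$$g_i(y)=\prod_{j\in\Gamma_i,\ j<i}y_j\prod_{j\in\Gamma_i,\ j>i}(1-y_j).$$

Consider the walk from the root that turns right at node $j$ with probability $y_j$. It ends at leaf $i\le n$ with probability $(1-y_i)g_i(y)$, and at leaf $n+1$ with probability at most $y_n$. Hence

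$$1-y_n\le\sum_{i\le n}(1-y_i)g_i(y)\le1. \tag{5}$$

Keeping only the factors of $g_i$ that belong to ancestors of $i$ shows that $g_i(y)$ is at most the probability that the walk visits node $i$. Therefore

$$\sum_{i\text{ on one level}}g_i(y)\le1,\qquad\sum_{i\le n}g_i(y)\le m. \tag{6}$$

### E.2 The latent MDP

The process starts at $e_b$. At an *entrance* state $e_k$ with $1\le k\le b$, the right action leads to $e_{k-1}$ and the wrong action leads to an absorbing state $o$. These states, including $o$, have cost $(1-\gamma)J_0$.

From the *hub* $e_0$ the process runs through *rounds* with phases $0,\dots,L-1$. Every state of phase $L-1$ leads back to the hub.

- At phase $0$, the hub leads to the *corridor* state $w_1$ with probability $1/2$, and to each *gate* $s_1,\dots,s_n$ with probability $1/(2n)$.
- The corridor $w_1,\dots,w_{L-1}$ is traversed regardless of the actions.
- At gate $s_i$, the right action leads to $w_2$ and the wrong action starts *audit $i$*.

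Audit $i$ tests the nodes of $\Gamma_i$ in order, from the deepest to the root. The test of node $j$ lasts $\ell$ steps. Let $R\in\{0,\dots,\ell\}$ be the length of the initial run of right actions in these steps. The test is passed with probability

$$\mathbf 1\{R=\ell\}\ \text{ if }j<i,\qquad\mathbf 1\{R<\ell\}\ \text{ if }j>i,\qquad\frac{\min\{R+1,\ell\}}{\ell}\ \text{ if }j=i.$$

Failing one of the first $m-1$ tests sends the process to the corridor state of the next phase. The last test ends at phase $L-1$, where its passing probability is charged as a cost. There are no other costs in a round. An audit state records $i$, the phase, and the initial run so far in the current test, so the process is Markov.

*Class $j$* consists of the gate $s_j$ and all audit states in which node $j$ is being tested. The partition $\mathcal P_t(j)$ separates the two actions exactly when $j\le t$.

Every policy pays the same costs during the first $b$ steps. The policy $x^\star$ that always plays the right action pays nothing afterwards, so it is optimal. It never visits an audit state.

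### E.3 Gap and mismatch

Let $x$ be $t$-blind with $t\le T$. Let $x_j$ be its probability of the right action on class $j$, and put $y_j=x_j^\ell$. For $j>t$ we have $x_j=1/2$ and $y_j=\beta$. In particular, $y_n=\beta$.

In audit $i$, the test of node $i$ is passed with probability $\ell^{-1}\sum_{k<\ell}x_i^k$. The other tests are all passed with probability $g_i(y)$. The expected cost of a round is thus

$$\frac1{2n}\sum_i(1-x_i)\,\frac1\ell\sum_{k=0}^{\ell-1}x_i^k\ g_i(y)=\frac1{2n\ell}\sum_i(1-y_i)g_i(y).$$

By (5),

$$(1-\beta)J_0\le J^x(e_0)\le J_0. \tag{7}$$

We have $J^x(o)=J_0$, $\gamma^{b+L}\ge1/2$ and $1-\gamma^L\le L/H$. The gap of $x$ is therefore at least

$$\gamma^b(1-\beta)J_0\ge\frac H{8n\ell L}. \tag{8}$$

A blind policy reaches the hub with probability $2^{-b}$. In each round it then visits every gate as often as $x^\star$ does, and every corridor state at least half as often. Thus (b) holds with $\nu'=2^{b+1}$.

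### E.4 The critic

For a $t$-blind policy $x$, the oracle answers as follows.

- At the entrance states and at $o$, it answers $J_0$.
- At the hub and in the corridor, it answers $J^x$.
- On class $j\le t+1$, it answers $J^x(s_j,\cdot)$.
- On class $j\ge t+2$, it answers $J^x(s_j,\text{right})$ for both actions.

This function is $(t+1)$-blind. Let $K^x(u,a)\in[0,1]$ be the expected cost of the current round, starting from $(u,a)$. For a state $u$ of phase $k$,

$$J^x(u,a)=\gamma^{L-1-k}K^x(u,a)+\gamma^{L-k}J^x(e_0). \tag{9}$$

At the gates, $K^x(s_j,\text{right})=0$ and $K^x(s_j,\text{wrong})\le g_j(y)$. For $j\ge t+2$ we have $g_j(y)\le y_{j-1}=\beta$. With (7), this shows that the error is at most $\beta H$ outside the audits.

At an audit state $u$ of class $j$, equation (9) and the bound $(1-\gamma^L)J^x(e_0)\le1/(2n)$ give

$$|\widehat J(u,a)-J^x(u,a)|\le\frac1{2n}+K^x(u,a)+g_j(y)\le3. \tag{10}$$

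Fix $T$-blind policies $x'$ and $x''$ and a phase $k\ge2$. Draw $u$ as the phase-$k$ state of a round played with $x'$, and draw $a$ from $x''$. We bound the means of the last two terms in (10) on the event that $u$ is an audit state.

*The term $K^x$.* Its mean is the expected cost of a round played with $x'$ before phase $k$, with $x''$ at phase $k$, and with $x$ afterwards. Every audit that tests node $j$ does so during the same phases, and all three policies are constant on classes. The probability $\tilde y_j$ of $\ell$ right actions in this test therefore does not depend on the audit. By (6), the mean is at most

$$\frac1{2n}\sum_ig_i(\tilde y)\le\frac m{2n}.$$

*The term $g_j(y)$.* At phase $k$, only nodes $j$ of one level are tested. Audit $i$ reaches the test of $j$ only if leaf $i$ lies in one of the two subtrees below $j$ and all tests in that subtree have been passed.

Fix one of these subtrees, which has at most $m-1$ levels. For each of its leaves $i$ except the last, node $i$ belongs to the subtree. The probability of passing the subtree's tests is then at most the subtree's own function $g_i$, evaluated at $((x'_{j'})^\ell)_{j'}$. By (6), these probabilities sum to at most $m-1$. The last leaf adds at most $1$.

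Each audit is started with probability at most $1/(2n)$. Hence $u$ is an audit state of class $j$ with probability at most $2m/(2n)=m/n$. The first inequality in (6) now bounds the mean of this term by $m/n$.

At every phase, the audit states thus contribute at most $2m/n$ to the mean error. Under $d^{x'}$, the states of the rounds have total mass at most $2^{-b}$, and their distribution is a mixture of these phase distributions. Using the uniform bound in (10) and $\beta H\le(2^bn)^{-1}$, we obtain

$$\|\widehat J-J^x\|_{L_q(d^{x'}\cdot x'')}\le\beta H+\Big(3^{q-1}\frac{2m}{2^bn}\Big)^{1/q}\le\frac{4m}{(2^bn)^{1/q}}.$$

The same bound holds for $x'=x^\star$ and any $x''$, since $x^\star$ avoids the audits.

### E.5 Conclusion

Scale the costs by $D=\min\{1,\ \rho(2^bn)^{1/q}/(16m)\}$, so that (a) holds. Lemma 4.1 and (8), together with $2^bn\ge\nu T/4$ and $n\le3T$, give

$$\mathcal E_T(2)\ge\frac{DH}{16n\ell L}\gtrsim\frac H{\Lambda^4T}\min\big\{1,\ \rho(\nu T)^{1/q}\big\}=\frac1{\Lambda^4}\min\Big\{\frac HT,\ \frac{\nu\tau}{(\nu T)^\kappa}\Big\}.$$

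The larger of our two lower bounds is at least half their sum, which proves the theorem. ∎
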